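# An Analysis of Coefficient Growth in Black-Box Algorithms for 0-1 Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The 0-1 fractional programming problem asks for the least ratio $cx/dx$ over a set $\Omega\subseteq\{0,1\}^n$, where $c,d$ are integer vectors with $|c_i|\le C$ and $|d_i|\le D$. Dinkelbach's algorithm reduces it to $O(\log(nCD))$ linear subproblems with integer coefficients up to $2nCD$. We show that this growth is unavoidable for randomized algorithms that access $\Omega$ only through a linear optimization subroutine with arbitrary tie-breaking, even if they may submit any integer objective. For fixed $\varepsilon>0$, large $n$ and $CD\le n^{(1/2-\varepsilon)n}$, limiting the coefficients to $(2-\varepsilon)nCD$ forces $2^{\Omega(n)}$ subproblems. Moreover, if $C=D=M\le 2^{n^{1/5}}$, an algorithm that solves at most $2^{\sqrt n}$ subproblems must solve $\Omega(\log(nM))$ of them with a coefficient of at least $M(nM)^{1-\varepsilon}$. In this range, when each subproblem is charged the bit length of its largest coefficient, the optimal total charge is $\Theta(\log^2(nM))$, and Dinkelbach's algorithm attains it.

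## 1 0-1 Fractional Programming with a Linear Subroutine

Ratio versions of combinatorial problems are usually solved by repeated calls to an algorithm for the linear version. Let $C,D$ be positive integers, and let $c,d\in\mathbb Z^n$ satisfy $|c_i|\le C$ and $|d_i|\le D$. Let $\Omega\subseteq\{0,1\}^n$ be nonempty, with $dx>0$ on $\Omega$. The two problems are

$$\text{FP: minimize } cx/dx \text{ over } x\in\Omega,\qquad\quad \mathrm Q(w)\text{: minimize } wx \text{ over } x\in\Omega .$$

Here $w\in\mathbb Z^n$, and we call $\|w\|_\infty$ the *size* of the call $\mathrm Q(w)$. Logarithms are binary.

Given a feasible solution $x'$, Dinkelbach's algorithm [3] calls $\mathrm Q(w)$ with

$$w=(dx')c-(cx')d .$$

The size is at most $2nCD$, and at most $nCD$ when $c,d\ge0$. Matsui, Saruwatari and Shigeno [11] proved that $O(\log(nCD))$ calls suffice. They also pointed out that the size matters when the subroutine is a scaling algorithm. Their time bound for fractional assignment therefore contains a squared logarithm, with one factor for the number of calls and one for their bit length.

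Other analyses concern the number of calls. Radzik [13] gave a strongly polynomial bound, Wang, Yang and Zhang [16] improved it to $O(n^2\log n)$, and Dadush, Koh, Natura and Végh [2] obtained $O(n\log n)$ for an accelerated variant.

Very large objectives can be compressed [4, 12]. We use the following classical fact.

**(F)** For every $w$, some integer vector of size at most $n^{n/2}$ orders $\{0,1\}^n$ as $w$ does.

To see this, impose $w'y\ge1$ when $wy>0$ and $w'y=0$ when $wy=0$, for all $y\in\{0,\pm1\}^n$. Take a vertex of this polyhedron, clear denominators by Cramer's rule, and apply Hadamard's inequality.

Håstad [6] and Alon and Vu [1] showed that the exponent in (F) is essentially optimal. Hojny [9] found knapsack sets whose formulations need exponentially many inequalities or exponentially large coefficients. These results concern linear data that are large from the start. Our question is whether a ratio forces the subproblems to have much larger coefficients than the data, and how often.

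A *black-box algorithm* receives $c,d$ and learns about $\Omega$ only through calls $\mathrm Q(w)$, each of which returns some optimal solution. It may choose arbitrary vectors $w\in\mathbb Z^n$ adaptively, use randomness, and compute without limit. It must output an optimal solution of FP with probability at least $2/3$, for every instance and every tie-breaking rule of the subroutine. Bounds on its calls are worst-case bounds. For fixed $\varepsilon$ and large $n$ we prove two results.

* If $CD\le n^{(1/2-\varepsilon)n}$, an algorithm whose calls have size at most $(2-\varepsilon)nCD$ needs $2^{\Omega(n)}$ calls. For nonnegative data the same holds with $(1-\varepsilon)nCD$ (Theorem 7). Thus the size bounds for Dinkelbach's algorithm are optimal, including their leading constants, even when $C=D=1$.
* If $C=D=M\le2^{n^{1/5}}$, an algorithm with at most $2^{\sqrt n}$ calls needs $\Omega(\log(nM))$ calls of size at least $M(nM)^{1-\varepsilon}$ (Theorem 10). Thus the two logarithmic factors are necessary simultaneously (Corollary 11).

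Several tools are borrowed. Hiding a feasible point from a linear optimization oracle is a standard argument; see [10]. Hadamard matrices were used to force large weights in [1, 6]. The idea that a useful objective must approximate a prescribed one appears in [14]. We also use Gallager's sparse parity checks [5], unique-neighbor arguments as in [15], a closure operation on expanders familiar from proof complexity, and ε-nets [7].

Finally, we use Hoeffding's inequality [8]. If $Y$ is a sum of $p$ independent 0-1 variables, or counts the marked elements in a sample of size $p$ drawn without replacement, then $\Pr[Y\le \mathrm EY-\tau]\le\exp(-2\tau^2/p)$.

## 2 Description of the Instances

We call the coordinates *items*. Item $i$ has the vector $v_i=(d_i,c_i)$, and we write $v(x)=(dx,cx)$.

The obstruction is visible for $C=D=1$. A solution with $v(x)=(\beta+1,\beta)$ has a smaller ratio than solutions with vectors $(\beta+2,\beta+1)$ and $(1,1)$. An integer objective $Ad+Bc$ that strictly prefers it to both must have $A\le-\beta$ and $B>\beta$. An item with vector $(1,-1)$ then gets a coefficient below $-2\beta$. The main work is to show that objectives outside the span of $c$ and $d$ do not help.

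Fix $\varepsilon\in(0,1/2)$ and assume $CD\le n^{(1/2-\varepsilon)n}$. We choose a large integer $t$ depending on $\varepsilon$, then a small $\gamma\le(160t)^{-2}$ depending on $t$, and then let $n\to\infty$. All $o(\cdot)$ terms are uniform in $C$, $D$ and $w$.

Let $N$ be the largest multiple of $8t$ with $(t^2+8t)N<n$. Put $m=N/t$ and $L=\lfloor(1/2-1/t)N\rfloor$. Let $h$ be the largest power of two not exceeding $n/\log n$. Let $H$ be an $h\times h$ Hadamard matrix, so that its entries are $\pm1$ and $H^TH=hI$.

**Lemma 1** *There are eight partitions of $\{1,\dots,N\}$ into blocks of size $8t$, with $m$ blocks in all, such that the following hold.*

*(a) Every set $S$ with $|S|\le20\gamma N$ can be ordered so that each element lies in at most three blocks containing an earlier element.*

*(b) Every set $S_0$ with $|S_0|\le5\gamma N$ lies in a set $S$ with $|S|\le4|S_0|$ such that each element outside $S$ lies in at most one block meeting $S$.*

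**Proof.** Choose the partitions independently and uniformly. For a set of $s\le21\gamma N$ elements, reveal the $8s$ memberships one at a time. Each repeats an earlier block with conditional probability at most $16ts/N$. Hence some $s$-set meets fewer than $6.5s$ blocks with probability at most

$$(3N/s)^s\,2^{8s}\,(16ts/N)^{1.5s}\le3^{-s},$$

provided $\gamma$ is small. These bounds sum to less than one, so we may assume that every such set meets at least $6.5s$ blocks.

At least $5s$ blocks then meet the set exactly once, so some element lies in five such blocks. Put this element last and repeat. This proves (a).

For (b), keep adding elements that lie in two blocks meeting the current set. After $p$ additions the set meets at most $8|S_0|+6p$ blocks. For $p=3|S_0|+1$ this is less than $6.5(|S_0|+p)$, so the process stops earlier. //

In (a), the *own blocks* of an element are its blocks that contain no earlier element. There are at least five. In (b), we call $S$ a *closure* of $S_0$.

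**Step 1: A lattice basis.** Put $C_0=\lceil(1-1/t)C\rceil$ and $D_0=\lceil(1-1/t)D\rceil$. We choose positive integers $g,a,b$ with $\gcd(a,b)=1$ such that

$$(1-1/t)D_0\le ga\le D_0,\qquad(1-1/t)C_0\le gb\le C_0,\qquad a\le2t^2\ \text{ or }\ b=1 .$$

If $D_0\ge tC_0$, take $g=C_0$, $b=1$ and $a=\lfloor D_0/C_0\rfloor$. Otherwise round $D_0$ and $C_0$ down to multiples of $g_0=\max\{1,\lfloor\min(C_0,D_0)/t\rfloor\}$, and write the results as $ga$ and $gb$ with $a,b$ coprime. In this case $g\ge g_0\ge D_0/(2t^2)$, so $a\le 2t^2$.

Let $e=(a,b)$. Let $f=(f_1,f_2)$ be the integer vector with $bf_1-af_2=1$ and $1\le f_1\le a$. Then $0\le f\le e$ and

$$(0,1)=f_1e-af. \tag{1}$$

If $b=1$, then $f=(1,0)$.

**Step 2: Chains.** A *chain* consists of a root $z\in\mathbb Z^2$ and a multiplier $K$. We use the chains $(e,g)$ and $((0,1),gb)$, and also $(f,a)$ if $a>2t^2$. Each satisfies $0\le Kz\le ge$. The product of the multipliers is at most $CD$.

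For each chain, write $K$ in base $h$ with $s$ digits. Let $K_j$ be the number formed by the $j$ leading digits. Thus

$$K_0=0,\qquad0\le K_j-hK_{j-1}<h,\qquad K_s=K\ge h^{s-1}.$$

Mark the indices $j\in\{1,\dots,s\}$ with $j\le6$ or $j\ge s-3$. If $s>9$, divide $[6,s-3]$ into $\lceil(s-9)/L\rceil$ *segments* $[p,q]$ with $q-p\le L$, and mark their ends. The total number of segments is at most

$$\frac{\log_h(CD)}L+3\le\frac{(1/2-\varepsilon+o(1))(t^2+8t)}{1/2-1/t}+3\le t(t-1).$$

Let $Z$ consist of $e$, $f$, $(0,1)$ and all vectors $K_jz$ with $j$ marked. In the *signed version* we also put $(ga,-gb)$ into $Z$. In either version $|Z|\le2t^2$.

**Step 3: A vector $u\in\mathbb Z^N$ for each segment $[p,q]$.** The real vectors whose sum on every block is zero form a space of dimension at least $(1-1/t)N$. In a basis matrix of this space, choose a maximal square submatrix with the largest absolute determinant. Let $I_0$ be its set of rows. By Cramer's rule, any values on $I_0$ extend to a vector of the space, and the maximum norm grows by a factor of at most $N$.

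Store $K_p,\dots,K_q$ at distinct positions of $I_0$. Split $K_p,\dots,K_{q-1}$ into consecutive batches of length $h$, padding the last with zeros. For each batch, also store the $h$ entries of its image under $H$. This takes at most $2L+h+1\le|I_0|$ positions. Put zeros on the rest of $I_0$, extend, and round down. The resulting vector $u$ satisfies

$$\Big|\sum_{i\in B}u_i\Big|\le8t\ \text{ for every block }B,\qquad\|u\|_\infty\le NhK/h^3+1=o(K). \tag{2}$$

**Step 4: Items.** There are three kinds.

* *Hubs.* For each $z\in Z$, the hub $z$ consists of $m$ pairs of items, all with vector $z$.
* *Cells.* There are $N$ cells, each a $t\times t$ array of items. Give every segment its own position in the first $t-1$ columns. If the segment has root $z$ and vector $u$, the item at this position in cell $i$ has vector $ge+u_iz$. The other items in these columns have vector $ge$. The last column makes each row sum to $tge$.
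* *Fixed items.* For each pair in hub $z$ there are two items whose vectors sum to $ge-z$. We take $ge-z$ and $0$, except that for $z=(ga,-gb)$ we take $(0,gb)$ twice. One further item has vector $f$.

This uses at most $(t^2+8t)N+1\le n$ items. We pad with fixed items of vector $0$.

By (2), each coordinate of a cell item is an integer within a factor $1+o(1)$ of the corresponding coordinate of $ge$. If $D<2t$, the first coordinate therefore equals $ga$. If $D\ge2t$, we have $D-ga\ge D/(2t)$. The same applies to $C$. Hence $0\le v_i\le(D,C)$ for every item, except for the items $(ga,-gb)$ of the signed version.

**Step 5: The feasible region.** Let $X$ be the random 0-1 vector that contains all fixed items, one item of each pair, and all rows but one of each cell. The choices are uniform and independent. Then $v(X)=\beta e+f$, where $\beta=g(m|Z|+Nt(t-1))$. Define

$$\Omega_0=\{x\in\{0,1\}^n: v(x)=(\beta+1)e+f,\ \text{ or } v(x)\text{ is a positive multiple of }e\}.$$

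This set contains $X$ with one more item of hub $e$, so it is nonempty. The ratio of $X$ is $b/a-1/(a(\beta a+f_1))$, which increases with $\beta$ and is less than $b/a$. Thus $X$ is the unique optimal solution for $\Omega=\Omega_0\cup\{X\}$.

## 3 Analysis of the Largest Coefficient

Fix $w\in\mathbb Z^n$, and call its entries *weights*. We say that $w$ *exposes* $X$ if $wX<wx$ for all $x\in\Omega_0$. Let $\mu(z)$ be the $m$th smallest weight in hub $z$, and put $\alpha=\mu(e)$.

We call $X$ *typical* if every hub $z$ has at least $m/8$ unused items of weight at most $\mu(z)$, and at least $m/8$ used items of weight at least $\mu(z)$. By adding or removing such items we obtain the following rule.

**Exchange rule.** If $X$ is typical and the integers $k_z$ satisfy $\sum|k_z|\le m/8$, then we can change $v(X)$ by $\sum k_zz$, using hub items only, with a change of weight at most $\sum k_z\mu(z)$.

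A cell is *bad* if two of its rows differ in weight by more than $\alpha$, or if one of its rows weighs less than $t\mu(ge)-\alpha$. The other cells are *good*. This classification depends only on $w$.

In Lemmas 2–6 we assume

$$\Pr[w\text{ exposes }X]>p_0:=4t^2\exp(-m/4)+(1-1/t)^{\gamma N}. \tag{3}$$

Note that $p_0=2^{-\Omega(n)}$.

**Lemma 2** *Some typical $X$ is exposed, $\alpha\ge1$, and fewer than $\gamma N$ cells are bad.*

**Proof.** Each count in the definition of typicality is a sum of $m$ independent 0-1 variables with mean at least $m/2$. So $X$ is atypical with probability at most $2|Z|\exp(-m/4)$. By (3), it is typical and exposed with probability greater than $(1-1/t)^{\gamma N}$.

For such an $X$, adding $e$ by the exchange rule leads into $\Omega_0$. Hence the integer $\alpha$ is positive.

Suppose that this $X$ omits a lightest row of a bad cell. Insert that row. According to the reason why the cell is bad, remove either a heaviest row or $t$ items of hub $ge$. The weight falls by more than $\alpha$, and $v$ is unchanged. Adding $e$ now gives a point of $\Omega_0$ lighter than $X$, a contradiction.

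Each bad cell independently omits a lightest row with probability at least $1/t$. So there are fewer than $\gamma N$ bad cells. //

From now on we fix a typical exposed $X$.

**Lemma 3** *If $\sum k_zz=0$ and $\sum|k_z|\le3h$, then $\sum k_z\mu(z)=o(\alpha)$.*

**Proof.** Apply the relation $r=\lfloor(m/8-1)/(3h)\rfloor$ times, in either direction, and add $e$. The result lies in $\Omega_0$, so $\pm r\sum k_z\mu(z)+\alpha>0$. Since $h=o(m)$, we have $r\to\infty$. //

For a chain $(z,K)$, put $\eta_j=\mu(K_jz)-K_j\mu(z)$ for marked $j$, and put $\eta_0=0$. The next lemma carries this error across a segment. The blocks allow us to avoid the bad cells.

**Lemma 4** *Every segment $[p,q]$ satisfies $|\eta_q-h^{q-p}\eta_p|\le n^4h^{q-p}\alpha$.*

**Proof.** Let $\omega_i$ be the weight of the segment's item in cell $i$. Put $\xi_i=\omega_i-\mu(ge)-u_i\mu(z)$ and $\theta=(N+1)\alpha$. In parts (i) and (iii), $j$ is any of $0,p,q$.

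*(i) If $y\in\{0,\pm1\}^N$ vanishes on the bad cells, has at most $m/20$ nonzero entries, and satisfies $|yu-K_j|\le m/20+h$, then $|y\xi-\eta_j|\le\theta$.*

In each cell with $y_i\ne0$, choose the omitted row so that the segment's item is absent if $y_i=1$ and present if $y_i=-1$. This preserves $v$ and costs at most $N\alpha$. Now add $y$ on these items. The vector $v$ changes by

$$\Big(\sum_i y_i\Big)ge+K_jz+(yu-K_j)z .$$

Cancel these three terms and add $e$ by the exchange rule. This is allowed because $m/10+h+2\le m/8$. We reach $\Omega_0$ with a change of weight at most $\theta+y\xi-\eta_j$, which must be positive. Using $-y$ and the opposite cancellations gives the other inequality.

In (ii) and (iii) we add or subtract the indicator vectors of at most $160\gamma N$ blocks. This affects at most $1280t\gamma N\le m/20$ entries of $y$. By (2), it changes $yu$ by at most $m/20$.

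*(ii) Let $E$ be a closure of the set of bad cells. We can redefine $\xi$ on $E$ so that every block sum $\xi(B)$ satisfies $|\xi(B)|\le\theta$.*

Order $E$ as in Lemma 1(a), and process it from last to first. When $i$ is reached, all other entries in its own blocks are already determined. Choose $\xi_i$ so that the median of five own block sums is zero. Then at least three own blocks of $i$ have nonnegative sum, and at least three have nonpositive sum. Part (i) remains valid for vectors $y$ that vanish on $E$.

If a block $B$ misses $E$, apply (i) to $1_B$ with $j=0$. Otherwise start from $y=\pm1_B$, with the sign chosen so that $y\xi=|\xi(B)|$. Process $E$ from first to last. At element $i$, cancel the current entry $y_i$ by adding or subtracting $|y_i|$ unused own blocks of $i$, chosen so that $y\xi$ does not decrease.

This is always possible. Nothing happens before the first element of $B\cap E$, and that element needs only one own block other than $B$. At a later element $i$, every block used so far contains an earlier element. Hence $|y_i|\le3$, and no own block of $i$ has been used. An entry that has been cancelled is never changed again.

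The final $y$ vanishes on $E$. Its other entries lie in $\{0,\pm1\}$ by Lemma 1(b), since no block is used twice. Part (i) gives $|\xi(B)|\le y\xi\le\theta$.

*(iii) If $y\in\{0,\pm1\}^N$ has at most $h+1$ nonzero entries and $|yu-K_j|\le h$, then $|y\xi-\eta_j|\le n^2\alpha$.*

Let $S$ be a closure of $E\cup\operatorname{supp}y$, so that $|S|\le20\gamma N$. Order $S$ as in Lemma 1(a), and cancel $y$ on $S$ from first to last, now using arbitrary own blocks. Each entry to be cancelled has absolute value at most four, so there are enough blocks. The resulting vector satisfies the hypotheses of (i) and vanishes on $E$. By (ii), each of the at most $m$ blocks used changes $y\xi$ by at most $\theta$. Thus $|y\xi-\eta_j|\le(m+1)\theta\le n^2\alpha$.

*(iv) Conclusion.* Let $\zeta_l$ be the entry of $\xi$ at the position storing $K_l$. By (iii), both $|\zeta_p-\eta_p|$ and $|\zeta_q-\eta_q|$ are at most $n^2\alpha$.

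For one batch, let $\zeta$ be the zero-padded vector of its values $\zeta_l$. Let $\zeta'$ be the vector of entries of $\xi$ at the positions storing the image of the batch. We apply (iii) with $j=0$ to the rows of $H$, and then to the rows of $H^T$, using $0\le K_{l+1}-hK_l<h$. This gives

$$\|\zeta'-H\zeta\|_\infty\le n^2\alpha,\qquad|\zeta_{l+1}-(H^T\zeta')_l|\le n^2\alpha ,$$

where the entries of a batch are indexed by $l$. Hence $|\zeta_{l+1}-h\zeta_l|\le(h+1)n^2\alpha\le n^3\alpha$ for $p\le l<q$. Iterating, we get $|\eta_q-h^{q-p}\eta_p|\le(2n^2+n^3)h^{q-p}\alpha$. //

**Lemma 5** *Every chain $(z,K)$ satisfies $\mu(Kz)=K\mu(z)+o(K\alpha)$.*

**Proof.** If $j\le6$ or $j>s-3$, Lemma 3 gives $\eta_j=h\eta_{j-1}+o(\alpha)$. The remaining steps lie in at most $t^2$ segments, each starting at an index $p\ge6$. By Lemma 4,

$$|\eta_s|\le o(\alpha)\sum_{j=1}^sh^{s-j}+t^2n^4h^{s-6}\alpha=o(h^{s-1}\alpha)=o(K\alpha).\quad//$$

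We can now carry out the planar argument described at the start of Section 2.

**Lemma 6** *The size of $w$ is at least $(1-O(1/t))nCD$. In the signed version it is at least $(2-O(1/t))nCD$.*

**Proof.** Lemma 5 gives $\mu(ge)=(1+o(1))g\alpha$. So every row of a good cell weighs at least $(t-2)g\alpha$. Remove from $X$ all rows of the good cells, and remove $f$ by the exchange rule. The new vector is a positive multiple of $e$, so the weight must have increased. Therefore

$$-\mu(f)>(1-\gamma)N(t-1)(t-2)g\alpha=(1-O(1/t))\,ng\alpha .$$

Next, we have $\mu(0,1)=f_1\alpha-a\mu(f)+o(a\alpha)$. If $a\le2t^2$, this is Lemma 3 applied to (1). Otherwise $f_1=1$, and it follows from Lemma 3 for the hubs $(0,1)$, $e$, $af$, together with Lemma 5 for $(f,a)$.

Thus $\mu(0,1)\ge(1-O(1/t))nga\alpha$, and Lemma 5 gives

$$\mu(0,gb)\ge(1-O(1/t))\,ng^2ab\,\alpha .$$

In the signed version, Lemma 3 also gives

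$$\mu(ga,-gb)=\mu(ge)-2\mu(0,gb)+o(\alpha)\le-(2-O(1/t))\,ng^2ab\,\alpha .$$

Every $\mu(z)$ is an entry of $w$. Since $\alpha\ge1$ and $g^2ab\ge(1-1/t)^4CD$, the lemma follows. //

**Theorem 7** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds for all large $n$ and all $C,D$ with $CD\le n^{(1/2-\varepsilon)n}$. A black-box algorithm whose calls have size at most $(2-\varepsilon)nCD$ needs at least $2^{\delta n}$ calls, even on instances with $d\ge0$. If the sizes are at most $(1-\varepsilon)nCD$, this holds even on instances with $c,d\ge0$.*

**Proof.** Use the signed version for the first claim and the other version for the second. For large $t$, Lemma 6 shows that each permitted $w$ exposes $X$ with probability at most $p_0$. Let the subroutine break ties in favor of $\Omega_0$, and then lexicographically.

Suppose that the algorithm makes at most $T$ calls. Fix its random bits and run it on $\Omega_0$. Its calls and output do not depend on $X$. Unless one of these calls exposes $X$, the run on $\Omega_0\cup\{X\}$ is identical. A fixed output equals $X$ with probability at most $t^{-N}$. Averaging over the random bits gives $2/3\le Tp_0+t^{-N}$. //

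## 4 Analysis of the Number of Large Subproblems

Theorem 7 leaves open whether many small calls and one large call could suffice. We rule this out with a second family of instances, in which a sequence of improving solutions is hidden. The parameters of this section are chosen afresh.

Fix $\varepsilon\in(0,1)$. Let $n$ be large and $C=D=M\le2^{n^{1/5}}$. Let $M'=2^r$ be the largest power of two not exceeding $M$. Put

$$\Lambda=\lceil\log(nM)\rceil,\qquad k=\Big\lfloor\frac\varepsilon8\log(nM)\Big\rfloor,\qquad m=\Big\lfloor\frac n{6\Lambda}\Big\rfloor,\qquad\Delta=\Big\lfloor\frac n{\Lambda^2\log^2n}\Big\rfloor,\qquad\Gamma=(n+1)^{4\Delta}.$$

Since $\Lambda\le2n^{1/5}$, we have

$$\Lambda^2+\sqrt n=o(\Delta),\qquad k\log\Gamma=o(m),\qquad\Delta M'=(nM)^{1-o(1)}. \tag{4}$$

A call is *large* if its size is at least $M(nM)^{1-\varepsilon}$.

We begin in the plane. For $\sigma\in\{1,2\}^k$, define

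$$\lambda_0=\lfloor\Delta M'/4^{k+1}\rfloor,\qquad\lambda_j=\lambda_{j-1}-\sigma_j8^{k-j}\quad(1\le j\le k).$$

By (4), $\lambda_0\ge2\cdot8^k$. For $0\le j\le k$, the *points of level $j$* are $2^j(\lambda_j,-1)$ and $2^{2k-j}(\lambda_j,-1)$. Their ratio $-1/\lambda_j$ decreases with $j$. The *window* of level $j$ is

$$I_j=\big(\lambda_j-\tfrac47 8^{k-j},\ \lambda_j+\tfrac27 8^{k-j}\big).$$

Different prefixes $(\sigma_1,\dots,\sigma_j)$ give values of $\lambda_j$ at least $8^{k-j}$ apart, and hence disjoint windows. Every window lies above $\lambda_0-8^k\ge\lambda_0/2$.

**Lemma 8** *Let $\ell(q,p)=Aq+Bp$, and let $P$ be a point of level $i>j$. If $\ell(P)\le\ell(P')-1$ for both points $P'$ of level $j$, then $A\ge32^{-k}$ and $B/A\in I_j$.*

**Proof.** Write $P=s(\lambda_i,-1)$ and $\tau=\lambda_j-\lambda_i$. Then $0<\tau<\frac27 8^{k-j}$. For $s'\in\{s/2,s,2s\}$, the point $s'(\lambda_j,-1)$ lies between the two points of level $j$. Thus

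$$s(A\lambda_i-B)\le s'(A\lambda_j-B)-1 .$$

The case $s'=s$ gives $A\ge1/(s\tau)\ge32^{-k}$. The other two cases give $\lambda_j-2\tau<B/A<\lambda_j+\tau$. //

We now represent these points by 0-1 vectors.

**Items.** For $0\le i\le r$, each of the vectors $z=(2^i,0)$ and $z=(0,-2^i)$ has a hub of $2m$ items with vector $z$, and $m$ fixed items with vector $-z$. We pad to $n$ items with fixed zero items. The two hubs with $i=r$ are the *top hubs*.

**Profiles.** A *profile* is an integer vector $\pi$ indexed by the hubs. Its *class* consists of the 0-1 vectors that contain all fixed items and exactly $m+\pi_z$ items of each hub $z$. On this class, $v(x)=\sum\pi_zz$.

For a point $P=(q,-s)$, divide $q$ and $s$ by $M'$. Let $\pi(P)$ have the quotients on the top hubs and the binary digits of the remainders on the other hubs. Let $\mathcal R$ consist of $0$ and, for each non-top hub $z$, the two profiles $\pm(2\cdot1_z-1_{2z})$. The *profiles of level $j$* are

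$$\pi(P)+4\Lambda(k-j)\rho\qquad(P\text{ a point of level }j,\ \rho\in\mathcal R).$$

Such a profile still represents $P$. Each level has at most $8\Lambda$ profiles. By (4), each has $\ell_1$-norm at most $4^k(\lambda_0+1)/M'+14\Lambda^2\le\Delta$.

**Nets.** For each profile of level $j$, fix a subset of its class, called its *net*, with at most $\Gamma^{3(k-j)+1}$ elements. We require the net to meet every halfspace that contains at least a fraction $\Gamma^{-3(k-j)}$ of the class. Such a net exists. Indeed, (F) implies that halfspaces define at most $2^{n^3}$ subsets of the cube, and a random sample of this size misses a given one with probability at most $\exp(-\Gamma)$. The choice of net depends only on the profile and its level.

**The feasible region.** Choose $\sigma$ uniformly. For each level $j$, independently permute the items within every hub uniformly at random, and apply this permutation to the nets of level $j$. Let $\Omega_j$ be the union of the permuted nets, and put $\Omega=\Omega_0\cup\dots\cup\Omega_k$. Permuted nets are still nets, and each of their elements is uniformly distributed in its class. We have $dx>0$ on $\Omega$, and the set of optimal solutions is $\Omega_k$.

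Given $w$, define $\mu(z)$ and typicality as in Section 3. Let $\ell(q,p)=Aq+Bp$ be the linear function that agrees with $\mu$ on the two top hubs. We say that $w$ *points into* $I_j$ if $A>0$ and $B/A\in I_j$.

**Lemma 9** *Fix $w$, $\sigma$, a level $j<k$, and the permutations of the levels up to $j$. With probability at least $1-2^{-2\sqrt n}$, the following implication holds. If some $x\in\Omega_{j+1}\cup\dots\cup\Omega_k$ satisfies $wx<\min_{x'\in\Omega_j}wx'$, then $w$ is large and points into $I_j$.*

**Proof.** Let $x$ be one element of a permuted net of level $i>j$, and let $\pi$ be its profile. Since $\Delta=o(m)$, Hoeffding's inequality shows that $x$ is atypical with probability at most $n\exp(-m/4)$.

Let $\pi'$ be a profile of level $j$ with $\mu\pi'\le\mu\pi$. By the exchange rule, each typical $x$ can be mapped to a vector $\psi(x)$ in the class of $\pi'$ with $w\psi(x)\le wx$. At most $2\Delta$ items change, so each image has at most $(n+1)^{2\Delta}$ preimages. The sizes of the two classes differ by a factor of at most $n^{2\Delta}$. Hence, for any subset $U$ of the class of $\pi'$, the probability that $x$ is typical and $\psi(x)\in U$ is at most $\Gamma$ times the density of $U$.

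Take for $U$ the vectors of this class that are lighter than all of $\Omega_j$. This set misses the net of $\pi'$, so its density is less than $\Gamma^{-3(k-j)}$. There are at most $n\Gamma^{3(k-j)-2}$ choices of the element $x$, and at most $n$ choices of $\pi'$. By (4),

$$n^2\Gamma^{-1}+n^2\Gamma^{3k}\exp(-m/4)\le2^{-2\sqrt n}.$$

Outside an event of this probability, any $x$ as in the lemma therefore satisfies $\mu\pi<\mu\pi'$ for all profiles $\pi'$ of level $j$. By integrality, $\mu\pi\le\mu\pi'-1$.

Put $R=\max_{\rho\in\mathcal R}\mu\rho\ge0$. Since $|2\mu(z)-\mu(2z)|\le R$, induction from the top hubs gives $|\mu(z)-\ell(z)|\le R$ for every hub. Hence $|\mu\pi(P)-\ell(P)|\le2\Lambda R$ for the points $P$ of every level.

Now take $P=v(x)$, let $P'$ be a point of level $j$, and choose its profile $\pi'$ with $\mu\rho=-R$. Then

$$\ell(P)-2\Lambda R-4\Lambda(k-i)R\ \le\ \mu\pi\ \le\ \mu\pi'-1\ \le\ \ell(P')+2\Lambda R-4\Lambda(k-j)R-1 .$$

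Since $i>j$, this gives $\ell(P)\le\ell(P')-1$. By Lemma 8, $w$ points into $I_j$ and $B\ge32^{-k}\lambda_0/2$. Finally, (4) and $128^k\le(nM)^{7\varepsilon/8}$ give

$$\|w\|_\infty\ge|\mu(0,-M')|=M'B\ge\frac{M'\cdot\Delta M'}{16\cdot128^k}\ge M(nM)^{1-\varepsilon}.\quad//$$

**Theorem 10** *Fix $\varepsilon\in(0,1)$. Let $n$ be large and $C=D=M\le2^{n^{1/5}}$. A black-box algorithm that makes at most $2^{\sqrt n}$ calls needs at least $\frac\varepsilon{100}\log(nM)$ calls of size at least $M(nM)^{1-\varepsilon}$.*

**Proof.** Let the subroutine break ties in favor of the smallest level, and then lexicographically. It suffices to refute an algorithm with at most $k/8$ large calls.

We simulate the subroutine while uncovering the random instance one level at a time. Let $J$ be the last uncovered level, with $J=0$ initially. Uncovering a level reveals its digit of $\sigma$ and its permutation. The rules are as follows.

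* On a call that is not large, uncover nothing.
* On a large call $w$, uncover levels $J+1,J+2,\dots$ in turn. Stop after the first level whose window $w$ does not point into, or when no level remains.

In both cases, answer with the best uncovered solution, using the same tie-breaking rule. Abort if the algorithm exceeds either of its bounds on calls.

The simulation depends only on uncovered data, so the covered data keep their original distribution. An answer differs from the true one only if a covered solution is lighter than all of $\Omega_J$. Whenever covered levels remain, either $w$ is not large or it does not point into $I_J$. By Lemma 9, the simulation therefore differs from the true run with probability at most $2^{\sqrt n}\cdot2^{-2\sqrt n}$.

A large call uncovers more than $p\ge1$ levels only if it points into $I_{J+p}$, where $J$ is the value before the call. The $2^p$ possible windows are disjoint and equally likely, so this has probability at most $2^{-p}$. Thus a large call uncovers at most two levels in expectation. By Markov's inequality, the simulation ends with $J=k$ with probability at most $1/4$.

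If it ends with $J<k$, then $\sigma_k$ is still uniform. The output then has the optimal ratio $-1/\lambda_k$ with probability at most $1/2$. The success probability is therefore at most $5/8+2^{-\sqrt n}<2/3$, a contradiction. //

Define the *total length* of a run as the sum of $\log(2+\|w\|_\infty)$ over its calls.

**Corollary 11** *For $C=D=M\le2^{n^{1/5}}$, the least worst-case total length of a black-box algorithm is $\Theta(\log^2(nM))$.*

**Proof.** Dinkelbach's algorithm gives the upper bound by [11]. Every call contributes at least one to the total length, so for the lower bound we may assume that there are at most $2^{\sqrt n}$ calls. Apply Theorem 10 with $\varepsilon=1/2$. //

## 5 Discussions

A linear problem with coefficients at most $M$ takes one call of size at most $M$. For $M\le2^{n^{1/5}}$, a ratio of two such functions behaves quite differently. An algorithm with polynomially many calls needs a call of size $(2-o(1))nM^2$, and it needs a logarithmic number of calls of size at least $M(nM)^{1-\varepsilon}$. This applies to binary search, to accelerated Newton methods, and to any scheme that rounds the objective or fixes variables by penalties.

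The range of Theorem 7 is essentially the largest possible. By (F) and [13], polynomially many calls of size at most $n^{n/2}$ always suffice when computation is unrestricted. So the conclusion of the theorem fails once $CD\ge n^{n/2}$. We do not know the largest range of $M$ for Theorem 10. We also have not determined the leading constant in Theorem 7 when the subroutine promises a particular tie-breaking rule.

Our lower bounds concern algorithms that work for every feasible region. A special class may allow more. For matroid bases only the order of the weights matters, so calls of size at most $n$ suffice. Likewise, Corollary 11 is not a lower bound for the fractional assignment problem itself. It shows that the squared logarithm in [11] cannot be removed by a better general reduction in which each call is charged its bit length. An improvement must use the structure of the feasible region or the inner workings of the subroutine.

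## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combinatorial Theory A*, 79 pp.133–160, 1997.

[2] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 48 pp.1934–1958, 2023.

[3] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13 pp.492–498, 1967.

[4] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7 pp.49–65, 1987.

[5] R. G. Gallager. Low-density parity-check codes. *IRE Trans. Information Theory*, 8 pp.21–28, 1962.

[6] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Mathematics*, 7 pp.484–492, 1994.

[7] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2 pp.127–151, 1987.

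[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58 pp.13–30, 1963.

[9] C. Hojny. Polynomial size IP formulations of knapsack may require exponentially large coefficients. *Operations Research Letters*, 48 pp.612–618, 2020.

[10] J. Lee, S. Onn, and R. Weismantel. Nonlinear optimization over a weighted independence system. arXiv:0805.0954, 2008.

[11] T. Matsui, Y. Saruwatari, and M. Shigeno. An analysis of Dinkelbach's algorithm for 0-1 fractional programming problems. Technical Report METR92-14, University of Tokyo, 1992.

[12] S. Muroga. *Threshold Logic and Its Applications*. Wiley, New York, 1971.

[13] T. Radzik. Newton's method for fractional combinatorial optimization. *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pp.659–669, 1992.

[14] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65 pp.212–220, 2017.

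[15] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Information Theory*, 42 pp.1710–1722, 1996.

[16] Q. Wang, X. Yang, and J. Zhang. A class of inverse dominant problems under weighted $\ell_\infty$ norm and an improved complexity bound for Radzik's algorithm. *J. Global Optimization*, 34 pp.551–567, 2006.
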